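# A Fixed Number of Samples Suffices: A Sharp Sample-Size Region for Spectral Extraction of Class-Specific Latent Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature selection methods such as ELVES build a graph on the features and are meant for data with very few samples. Their convergence theory, however, assumes that distances between features reproduce the latent geometry, whereas distances computed from finitely many random samples never do. We prove that consistent recovery is nevertheless possible when the sample sizes stay fixed and only the number of features grows. Each sample is modelled as a Gaussian field of roughness $H\in(0,1)$ on a latent product manifold. For two classes, with shared dimension $k_s$ and specific dimensions $k_a,k_b$, a pooled graph Laplacian recovers the class-specific eigenfunctions whenever
$$n_1H>k_a+2,\qquad n_2H>k_b+2,\qquad (n_1+n_2)H>k_s+k_a+k_b+2 .$$
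The underlying spectral limit fails if any of these inequalities is strictly reversed. The region includes sample sizes at which no estimator can recover anything consistently from either class alone. The spectral limit and its converse hold for any number of classes and any pattern of shared factors.

## 1 Introduction

In many applications, thousands of features are measured on a few dozen samples. ManiFeSt (Cohen et al., 2023) and ELVES (Anonymous) therefore treat the features as points and the samples as coordinates. The ELVES paper attributes its robustness to small sample sizes to this exchange of roles. Its convergence theorem does not test that explanation, because the sample size does not enter it. We ask whether many features can replace many samples, and how many samples each class must then supply.

Earlier theory is of three kinds.

(i) *Convergence for a given geometry.* García Trillos et al. (2020) and Cheng & Wu (2022) treat smooth submanifolds. Yoffe et al. (2024), building on Zhang et al. (2021), prove convergence of differential vectors on product manifolds, and the ELVES guarantee has the same form. Divol (2026) compares empirical and population Laplacians on nonsmooth spaces. In these results, the target is the geometry of the observed points.

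(ii) *Random function models.* Our model is a Gaussian process latent variable model (Lawrence, 2005) with shared and private factors (Damianou et al., 2012). Whiteley et al. (2022) and Sansford et al. (2025) recover latent geometry through concentration of distances. With $d$ features, the latter result asks for $n\gg\log d$ samples. Anderes & Chatterjee (2009) recover a deformation from one rough field, but observed at known locations.

(iii) *Stochastic homogenization.* Flegel et al. (2019) prove spectral convergence for stationary long-range conductances on a lattice, under a second-moment condition and a negative-moment condition. We use both conditions, together with the classical corrector and flux method (Jikov et al., 1994).

For fixed $n$, concentration is unavailable. Within a class, the squared distance between two features divided by its mean has the law $\chi^2_n/n$, however large $d$ is. The feature map need not even be injective: a fractional Brownian field from $\mathbb R^k$ to $\mathbb R^n$ has double points when $nH<2k$ (see Talagrand, 1998). We show that the Laplacian averages out these distortions across features, and we find the point at which the spurious long edges become too strong.

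The paper makes three contributions.

1. For fixed sample sizes, we prove that the pooled graph Laplacian converges spectrally to a deterministic operator on the latent manifold (Theorem 1). For one class of latent dimension $k$, the condition is $n>(k+2)/H$.
2. We give a pooled form of ELVES that is consistent throughout the region above (Theorem 2). The minimum size of each class depends only on its own specific dimension.
3. We prove that the region is sharp for this spectral limit, apart from its boundary. We also give a lower bound for all estimators, in which only the term $+2$ is removed (Theorem 3).

## 2 Problem Setting and Preliminary

### 2.1 Samples as random fields on the feature manifold

Let $\mathcal M=\mathcal M_1\times\dots\times\mathcal M_r$ be a Riemannian product of smooth closed connected manifolds of dimensions $k_j\ge1$. Write $k=\sum_jk_j$ and $V=\operatorname{vol}\mathcal M$. The features have independent uniform latent positions $x_1,\dots,x_d\in\mathcal M$.

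Each class *sees* a set of factors of total dimension at least two, and each factor is seen by some class. For a sample $\alpha\in\{1,\dots,n\}$, let $\pi_\alpha$ be the projection onto the factors seen by its class. The sample is a continuous centred Gaussian field $Z_\alpha$ on $\pi_\alpha\mathcal M$. The fields are independent of one another and of the positions. Put $Z=(Z_\alpha\circ\pi_\alpha)_\alpha:\mathcal M\to\mathbb R^n$. We observe only the feature vectors $Z(x_1),\dots,Z(x_d)$.

Fix $H\in(0,1)$. We use the following assumptions.

- **(i)** The variogram $v_\alpha(x,y)=\mathbb E(Z_\alpha(x)-Z_\alpha(y))^2$ is positive for distinct $x,y\in\pi_\alpha\mathcal M$. Moreover, $v_\alpha(x,y)/\operatorname{dist}(x,y)^{2H}\to c_\alpha\in(0,\infty)$ uniformly as $\operatorname{dist}(x,y)\to0$.
- **(ii)** The bandwidth is $\sigma=\delta^H$, where $\delta\to0$ and $\delta\ge d^{-c}$ for some $c<1/k$.
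- **(iii)** The law of each $Z_\alpha$ has full support in $C(\pi_\alpha\mathcal M)$. This is used only in Theorem 2.

For example, (i) and (iii) hold for the covariance $\exp(-|x-y|^{2H})$ and for the Matérn covariance of smoothness $H$, restricted to any isometrically embedded manifold. Throughout, **$n$ is fixed and $d\to\infty$**.

In the *two-class model* of ELVES, $\mathcal M=\mathcal M_s\times\mathcal M_a\times\mathcal M_b$. Class 1 has $n_1$ samples and sees $s,a$. Class 2 has $n_2$ samples and sees $s,b$.

### 2.2 The pooled graph Laplacian

Let
$$K_{ii'}=\exp\big(-|Z(x_i)-Z(x_{i'})|^2/2\sigma^2\big),\qquad L=\frac{2V}{d\,\delta^{k+2}}\,\big(\operatorname{diag}(K\mathbf 1)-K\big).$$
Thus $K$ is the entrywise product of the class kernels. Put $\langle u,u'\rangle_d=d^{-1}\sum_iu_iu'_i$, where a function on $\mathcal M$ is evaluated at the $x_i$. Let $\hat\lambda_0\le\hat\lambda_1\le\cdots$ be the eigenvalues of $L$, with eigenvectors $u_0,u_1,\dots$ orthonormal for this inner product.

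For a nonempty set $S$ of factors, let $k(S)=\sum_{j\in S}k_j$. Write $\alpha\sim S$ if the class of sample $\alpha$ sees a factor in $S$. Define the *sample surplus*
$$\beta(S)=H\cdot\#\{\alpha:\alpha\sim S\}-k(S),\qquad \beta=\min_{S\ne\emptyset}\beta(S).$$
In the two-class model,
$$\beta=\min\{n_1H-k_a,\ n_2H-k_b,\ (n_1+n_2)H-k\}.$$

## 3 Method

ELVES filters the low frequencies of one class by those of the other. A small class may be unable to estimate its own low frequencies. We therefore estimate them from the pooled graph, and use each class only to identify the ones it sees.

**Algorithm 1** (pooled extraction). *Input:* two classes, a bandwidth $\sigma$, a cutoff $\tau$ and a threshold $\eta>0$.

1. Let $P$ project onto the eigenvectors of $L$ with $\hat\lambda_m\le\tau\hat\lambda_1$. Put $Q=P\exp(-L/\hat\lambda_1)$.
2. Let $\bar K^{(\ell)}$ be the Gaussian kernel matrix of class $\ell$ alone, with bandwidth $1$. Let $\Pi_\ell$ project onto the eigenvectors of $d^{-1}P\bar K^{(\ell)}P$ with eigenvalue above $\eta$.
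3. Let $\psi^{(2)}$ be a leading eigenvector of $(I-\Pi_1)\Pi_2Q\Pi_2(I-\Pi_1)$, with $\|\psi^{(2)}\|_d=1$. Exchange the classes to obtain $\psi^{(1)}$.
4. Give feature $i$ the ELVES score $\max_\ell(\psi_i^{(\ell)})^2$.

The scalar factor in $L$ cancels, so it need not be known.

## 4 Theoretical Foundation

Let $\Delta_j$ denote the Laplace–Beltrami operator of $\mathcal M_j$. Eigenfunctions are normalized in $L^2(dx/V)$.

**Theorem 1.** *Assume (i), (ii) and $\beta>2$. There are deterministic constants $a_j\in(0,\infty)$ with the following property. Let $\lambda_0\le\lambda_1\le\cdots$ be the eigenvalues of*
$$\mathcal L=-\sum_j a_j\Delta_j .$$
*For every fixed $m$, in probability,*
$$\hat\lambda_m\to\lambda_m,\qquad \inf_{f_0,\dots,f_m}\ \sum_{t=0}^m\|u_t-f_t\|_d\to0,$$
*where the infimum is over orthonormal families with $\mathcal Lf_t=\lambda_tf_t$.*

The limit does not depend on the realized samples. With one factor, the limiting eigenfunctions and eigenvalue ratios are exactly those of the latent Laplace–Beltrami operator.

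**Theorem 2.** *Consider the two-class model under (i)–(iii), with*
$$n_1H>k_a+2,\qquad n_2H>k_b+2,\qquad(n_1+n_2)H>k+2 .$$
*Fix a sufficiently large $\tau\notin\{\lambda_m/\lambda_1\}$. Let $\mathrm{err}_1$ be the $\|\cdot\|_d$-distance from $\psi^{(1)}$ to the set of normalized first nonconstant eigenfunctions of $\mathcal M_a$. Define $\mathrm{err}_2$ likewise from $\psi^{(2)}$ and $\mathcal M_b$. Then, for every $t>0$,*
$$\lim_{\eta\to0}\ \limsup_{d\to\infty}\ \mathbb P(\mathrm{err}_1+\mathrm{err}_2>t)=0 .$$

If these eigenfunctions $f_a,f_b$ are unique up to sign, it follows that the scores converge to $\max(f_a^2,f_b^2)$ in average absolute error, in the same double limit.

**Theorem 3.** *Assume (i) and (ii).*

*(a) Suppose $\beta(S)=\beta<2$. There is $j\in S$ such that, for every continuous mean-zero $f$ on $\mathcal M_j$ and all random vectors $u$,*
$$\|u\|_d=1,\quad\langle u,Lu\rangle_d=O_P(1)\quad\Longrightarrow\quad\langle u,f\rangle_d\to0\ \text{ in probability}.$$
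*In particular, the conclusion of Theorem 1 fails for every choice of the $a_j$.*

*(b) In the two-class model, suppose $n_1H>k_a+2$ and $(n_1+n_2)H>k+2$, but $k_b<n_2H<k_b+2$. Then $\langle u_m,f\rangle_d\to0$ in probability for every fixed $m$ and every continuous mean-zero $f$ on $\mathcal M_b$.*

*(c) Suppose $\beta<0$. There is a factor $\mathcal M_j$ such that, for each nonconstant continuous $f$ on it, all estimators of $f(x_1)$ have mean squared error at least a positive constant independent of $d$. This holds even if the fields and $x_2,\dots,x_d$ are revealed.*

By part (b), the class-specific variable disappears from every eigenvector of fixed index when $n_2H$ drops below $k_b+2$ into the stated range.

**Example.** Take $H=1/2$, $k_s=20$ and $k_a=k_b=1$. Apply Theorem 3(c) to one class, regarding its manifold as a single factor. With fewer than $42$ samples, that class alone cannot consistently estimate any nonconstant continuous function of its latent position. Theorem 2 requires only $n_1,n_2\ge7$ and $n_1+n_2\ge49$. It therefore applies at $(25,25)$ and at $(42,7)$.

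The proofs are in Appendix B.

## 5 Conclusion

For rough random samples, a growing number of features removes the error caused by a fixed sample size. The sample-size region has the shape of the Slepian–Wolf (1973) region. Each class must supply enough samples for its own specific factor, and the shared factor can be covered by either class.

## References

- Anderes, E., Chatterjee, S. (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37.
- Anonymous. ELVES: Extraction of latent variables with enhanced specificity for high-dimensional few-sample feature selection. Manuscript.
- Berman, S. (1969). Local times and sample function properties of stationary Gaussian processes. *Trans. AMS* 137.
- Cheng, X., Wu, N. (2022). Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.* 61.
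- Cohen, D., Shnitzer, T., Kluger, Y., Talmon, R. (2023). Few-sample feature selection via feature manifold learning. *ICML*.
- Damianou, A., Ek, C., Titsias, M., Lawrence, N. (2012). Manifold relevance determination. *ICML*.
- Divol, V. (2026). Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150.
- Flegel, F., Heida, M., Slowik, M. (2019). Homogenization theory for the random conductance model with degenerate ergodic weights and unbounded-range jumps. *Ann. IHP Probab. Stat.* 55.
- García Trillos, N., Gerlach, M., Hein, M., Slepčev, D. (2020). Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20.
- Jikov, V., Kozlov, S., Oleinik, O. (1994). *Homogenization of Differential Operators and Integral Functionals*. Springer.
- Lawrence, N. (2005). Probabilistic non-linear principal component analysis with Gaussian process latent variable models. *JMLR* 6.
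- Pitt, L. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27.
- Sansford, H., Whiteley, N., Rubin-Delanchy, P. (2025). How high is 'high'? arXiv:2505.16879.
- Slepian, D., Wolf, J. (1973). Noiseless coding of correlated information sources. *IEEE Trans. Inf. Theory* 19.
- Talagrand, M. (1998). Multiple points of trajectories of multiparameter fractional Brownian motion. *Probab. Theory Relat. Fields* 112.
- Whiteley, N., Gray, A., Rubin-Delanchy, P. (2022). Statistical exploration of the Manifold Hypothesis. arXiv:2208.11665.
- Yoffe, S., Moscovich, A., Jaffe, A. (2024). Spectral graph filtering for modality-specific representation learning. arXiv:2402.18741.
- Zhang, S., Moscovich, A., Singer, A. (2021). Product manifold learning. *AISTATS*.

## A Limitations

The results are asymptotic, have no rates, and concern noiseless observations with $0<H<1$. The boundary $\beta=2$ is not treated. We do not determine what other estimators can achieve for $0\le\beta\le2$. Theorem 3(a) concerns the normalization used in Theorem 1, whereas Theorem 3(b) holds under any scalar normalization.

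## B Additional Theoretical Foundation

Constants implicit in $\lesssim$ never depend on $d$, $\delta$ or the scale $R$. Define
$$w_\delta(x,y)=e^{-|Z(y)-Z(x)|^2/2\delta^{2H}},\qquad \mathcal E_\delta(u)=\delta^{-k-2}\iint_{\mathcal M^2} w_\delta(x,y)(u(y)-u(x))^2\,dx\,dy .$$
By (i) and compactness, $v_\alpha\asymp\operatorname{dist}^{2H}$ on all of $\pi_\alpha\mathcal M$.

**The tangent model.** Write $\mathbb R^k=\bigoplus_j\mathbb R^{k_j}$, with block projections again denoted by $\pi_\alpha$. Let $\Omega$ be the space of continuous $\omega:\mathbb R^k\to\mathbb R^n$ with $\omega(0)=0$, under locally uniform convergence. Give $\omega$ independent centred Gaussian components with
$$\operatorname{Var}(\omega_\alpha(x+h)-\omega_\alpha(x))=\gamma_\alpha(h):=c_\alpha|\pi_\alpha h|^{2H}.$$
Put
$$w(x,y)=e^{-|\omega(y)-\omega(x)|^2/2},\qquad \bar w(h)=\mathbb E\,w(0,h)=\prod_\alpha(1+\gamma_\alpha(h))^{-1/2}.$$

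The law of $\omega$ is invariant under $G=\prod_jO(k_j)$ and under the shifts $\tau_x\omega=\omega(x+\cdot)-\omega(x)$. Along a direction $e$ with all blocks nonzero, covariances between values of $\omega$ and of $\tau_{te}\omega$ are $O(t^{2H-2})$. The shifts are therefore mixing along $e$, and hence ergodic. So for integrable $F$ and bounded compactly supported $f$,
$$\int f(z)F(\tau_{Rz}\omega)\,dz\to\mathbb EF\int f\quad\text{in }L^1\text{ as }R\to\infty. \tag{1}$$

Fix a small $\varepsilon\in(0,1)$. A centred Gaussian $X$ of variance at most $1/2$ has $\mathbb Ee^{X^2/2}\le\sqrt2$. We may thus arrange that
$$\mathbb E\,w(x,y)^{-k-1}\lesssim1\ \ (|x-y|\le\varepsilon),\qquad \mathbb E\,w_\delta(x,y)^{-k-1}\lesssim1\ \ (\operatorname{dist}(x,y)\le2\varepsilon\delta). \tag{2}$$

**The effective coefficients.** Let $1\le\Lambda<\infty$. If $\beta>2$, also allow $\Lambda=\infty$; in that case $\int\bar w(h)(1+|h|^2)\,dh<\infty$ by Lemma 7 below. For $F\in C_b(\Omega)$, put $\partial F(\omega,h)=F(\tau_h\omega)-F(\omega)$. Define
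$$\|U\|_\Lambda^2=\mathbb E\int_{|h|\le\Lambda}w(0,h)\,U(\omega,h)^2\,dh,\qquad e\cdot A_\Lambda e=\inf_F\|e\cdot h+\partial F\|_\Lambda^2 .$$
The infimum equals $\|U_e\|_\Lambda^2$, where $U_e$ is the projection of $e\cdot h$ onto the orthogonal complement of all $\partial F$. It is thus a quadratic form in $e$, nondecreasing in $\Lambda$. By $G$-invariance, $A_\Lambda=\bigoplus_ja_{\Lambda,j}I$.

Since $\mathbb E\,\partial F=0$, we have $\mathbb E\int_{|h|<\varepsilon}(e\cdot h+\partial F)(e\cdot h)\,dh=c|e|^2$ with $c>0$. Cauchy–Schwarz and (2) then give $a_{\Lambda,j}>0$. The constants in Theorem 1 are $a_j=a_{\infty,j}$.

We identify $T_x\mathcal M$ with $\mathbb R^k$ through orthonormal frames that respect the product. The action of $A_\Lambda$ does not depend on the frame.

### B.1 Propositions 4, 5 and 6

**Proposition 4.** *Fix an admissible $\Lambda$ and a smooth vector field $\xi$. As $\delta\to0$, for all $u\in L^2(\mathcal M)$,*
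$$\Big|\int u\operatorname{div}\xi\Big|\le\Big[\Big(\int\xi\cdot A_\Lambda^{-1}\xi\Big)^{1/2}+o_P(1)\Big]\mathcal E_\delta(u)^{1/2}+o(1)\|u\|_2,$$
*where the error terms do not depend on $u$.*

**Proposition 5.** *Let $\beta>2$. On any finite-dimensional space of smooth functions, there are random linear maps $\varphi\mapsto\varphi_\delta$ such that $\|\varphi_\delta-\varphi\|_\infty\to0$ and, in probability,*
$$\mathcal E_\delta(\varphi_\delta)\to\mathcal E(\varphi):=\int\nabla\varphi\cdot A_\infty\nabla\varphi .$$

**Proposition 6.** *If $\beta(S)=\beta<2$, then $a_{\Lambda,j}\to\infty$ as $\Lambda\to\infty$ for some $j\in S$.*

### B.2 Auxiliary lemmas

**Lemma 7.** *(a) If $\beta>0$ and $\beta(S)>2$ for all $S\ni j$, then $\int\bar w(h)(1+|h_j|^2)\,dh<\infty$.*

*(b) Let $\beta(S)=\beta$, and put*
$$I(\zeta)=\int_{z\in\mathbb R^{k(S)},\,|z|\le1}\ \prod_{\alpha\sim S}(\zeta+|\pi_\alpha z|)^{-H}\,dz .$$
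*For $\beta'>\max(\beta,0)$ and bounded $\zeta>0$, we have $I(\zeta)\lesssim\zeta^{-\beta'}$. If $\beta<0$ and no proper subset of $S$ attains $\beta$, then $I(0)<\infty$.*

Put $p=2(k+1)/(k+2)$. Since $p>2k/(k+2)$, the embedding $W^{1,p}(\mathcal M)\subset L^2(\mathcal M)$ is compact. Let $u^*$ denote the normalized local average of $u$ against a smooth radial kernel. Its radius is $\varepsilon\delta$ on $\mathcal M$ and $\varepsilon$ on $\mathbb R^k$. On the Euclidean ball $B_R$, put
$$\mathcal D_R(u)=R^{-k}\iint_{B_R^2}w(x,y)(u(y)-u(x))^2,\qquad X_R=\Big(R^{-k}\iint_{B_R^2,\ |x-y|<\varepsilon}w^{-k-1}\Big)^{\frac1{2k+2}} .$$
By (2), $\mathbb EX_R^{2k+2}\lesssim1$.

**Lemma 8.** *(a) For all $u\in L^2(B_R)$,*
$$\Big(R^{-k}\int_{B_{R-\varepsilon}}\big(|u-u^*|+|\nabla u^*|\big)^p\Big)^{1/p}\lesssim X_R\,\mathcal D_R(u)^{1/2}.$$
*(b) Uniformly in $u\in L^2(\mathcal M)$, we have $\|\nabla u^*\|_p\le O_P(1)\,\mathcal E_\delta(u)^{1/2}$ and $\|u-u^*\|_2\le o_P(1)\,\mathcal E_\delta(u)^{1/2}$.*

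**Lemma 9.** *Put $\omega_{x,\delta}(h)=\delta^{-H}(Z(\exp_x\delta h)-Z(x))$. Fix $x$ and $h$, and give $y=\exp_x\delta h$ the parallel-transported frame. Then $(\omega_{x,\delta},\omega_{y,\delta})\to(\omega,\tau_h\omega)$ in law.*

Theorem 2 of García Trillos et al. (2020) provides, with probability tending to one, a map $T:\mathcal M\to\{x_1,\dots,x_d\}$ whose fibres have volume $V/d$ and which satisfies $\sup_x\operatorname{dist}(x,Tx)\le d^{-1/k}\log d$. We identify a vector $u$ with $u\circ T$. This is an isometry from $\|\cdot\|_d$ into $L^2(dx/V)$.

**Lemma 10.** *There are deterministic $\delta_\pm$ with $\delta_\pm/\delta\to1$ such that the following holds with probability tending to one.*

- *Every vector $u$ satisfies $V\langle u,Lu\rangle_d\ge(1-o(1))\,\mathcal E_{\delta_-}(u)$.*
- *For every $\varphi\in L^2$, the vector $u$ of its averages over the fibres of $T$ satisfies $V\langle u,Lu\rangle_d\le(1+o(1))\,\mathcal E_{\delta_+}(\varphi)$.*

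### B.3 Proofs of auxiliary lemmas

**Proof of Lemma 7.** Define the size of block $j$ to be $1+|h_j|$ in (a) and $\zeta+|z_j|$ in (b). Split the domain into regions on which the $q$ block sizes are comparable to dyadic numbers $s_1\ge\dots\ge s_q$. Let $S_i$ consist of the $i$ largest blocks, and put $\beta(S_0)=0$. Each factor of the integrand is governed by the largest block seen by its sample. The region therefore contributes at most a constant times
$$\prod_{i=1}^q s_i^{\beta(S_{i-1})-\beta(S_i)}=s_q^{-\beta(S_q)}\prod_{i<q}(s_i/s_{i+1})^{-\beta(S_i)}. \tag{3}$$

For (a), put $s_{q+1}=1$. The squared size of block $j$ is comparable to $\prod_{i:\,j\in S_i}(s_i/s_{i+1})^2$. After multiplying (3) by it, every ratio has a negative exponent. The result is at most $s_1^{-c}$ for some $c>0$. Only $O(\log^r(2s_1))$ regions have a given $s_1$, so the sum converges.

For (b), we have $\beta(S_i)\ge\beta=\beta(S_q)$. Hence (3) is at most $s_1^{-\beta}\lesssim\zeta^{-\max(\beta,0)}$, and there are $O((1+|\log\zeta|)^r)$ regions. Under the last hypothesis, $\beta(S_i)\ge\beta+c$ for $i<q$. Then (3) is at most $s_1^{-\beta}(s_q/s_1)^c$, which is summable over dyadic $1\ge s_1\ge\dots\ge s_q$. ∎

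**Proof of Lemma 8.** The averaging kernel has mass one, so
$$\delta^{-1}|u-u^*|(x)+|\nabla u^*|(x)\lesssim\delta^{-k-1}\int_{\operatorname{dist}(x,y)<\varepsilon\delta}|u(y)-u(x)|\,dy, \tag{4}$$
with $\delta=1$ in the flat case. Apply Jensen's inequality and then Hölder's inequality, using $p/(2-p)=k+1$. The $L^p$ norm of the right side is at most a constant times
$$\mathcal E_\delta(u)^{1/2}\Big(\delta^{-k}\iint_{\operatorname{dist}<\varepsilon\delta}w_\delta^{-k-1}\Big)^{1/(2k+2)}.$$
With (2), this gives the first bound in (b). The same computation gives (a).

By Dudley's bound and Gaussian concentration, $\sup_{\operatorname{dist}\le t}|Z(x)-Z(y)|\le Ct^H\sqrt{\log(1/t)}$ with probability tending to one as $t\to0$. Here $C$ depends only on the model. If $\varepsilon$ is small enough, it follows that $w_\delta\ge\delta$ on $\{\operatorname{dist}<\varepsilon\delta\}$ with probability tending to one. On that event, (4) gives $\|u-u^*\|_2^2\lesssim\delta\,\mathcal E_\delta(u)$. ∎

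**Proof of Lemma 9.** The exponential map acts factor by factor. In normal coordinates at $x$ rescaled by $\delta^{-1}$, the metric tends to the Euclidean one and $\exp_y\delta h'$ tends to $h+h'$. By (i), all increment variances converge to the stated limits. Covariances then converge by polarization. On bounded sets, increment variances are $O(|h'-h''|^{2H})$, so Kolmogorov's criterion gives tightness. ∎

**Proof of Lemma 10.** The field $Z$ is almost surely Hölder of every order below $H$. By (ii), there are deterministic $t=t_d\to0$ such that $2\sup|Z\circ T-Z|\le t\sigma$ with probability tending to one. If $|a-a'|\le t\le1$, then $\big||a'|^2-|a|^2\big|\le t|a|^2+2t$. Thus
$$e^{-t}w_\delta(x,y)^{1+t}\le w_\delta(Tx,Ty)\le e^{t}w_\delta(x,y)^{1-t}.$$
The two powers are Gaussian weights with bandwidths $\sigma(1\pm t)^{-1/2}$. Also,
$$V\langle u,Lu\rangle_d=\delta^{-k-2}\iint w_\delta(Tx,Ty)(u(y)-u(x))^2 .$$
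Averaging over fibres does not increase this form, by Jensen's inequality. Both claims follow. ∎

### B.4 Proof of Proposition 4

Write $A=A_\Lambda$. Fix a smooth radial probability density $\rho$ with compact support in the open ball $B_1$. Put $\rho_R=R^{-k}\rho(\cdot/R)$ and
$$N_R(\omega)=\sup\Big\{\Big|\int u\,Ae\cdot\nabla\rho_R\Big|:\ \mathcal D_R(u)\le1,\ e\cdot Ae\le1\Big\}.$$
Split $u=(u-u^*)+u^*$ and integrate the second term by parts. Lemma 8(a) gives $N_R\lesssim X_R$ for large $R$. Moreover, $N_R$ is continuous in $\omega$, since uniformly close fields have weights whose ratio is uniformly close to one on $B_R^2$.

We first show that, as $R\to\infty$,
$$N_R\le\|\rho\|_2+o_P(1). \tag{5}$$
The supremum over $u$ is a seminorm in $e$. By a finite net, it suffices to fix $e$ with $e\cdot Ae=1$.

*Step 1: a divergence-free flux.* Define
$$J(x,y)=w(x,y)\,U_e(\tau_x\omega,y-x)\,1_{|y-x|\le\Lambda}.$$
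The involution $(\omega,h)\mapsto(\tau_h\omega,-h)$ preserves $\|\cdot\|_\Lambda$ and reverses the sign of each $e\cdot h+\partial F$. Hence it reverses the sign of $U_e$, and $J$ is antisymmetric.

Orthogonality to $\partial F$ now reads $\mathbb E[F\int J(0,h)\,dh]=0$. So almost surely $\int J(x,y)\,dy=0$ for almost every $x$. The field $q(x)=\int J(x,x+h)\,h\,dh$ is stationary and integrable. Its mean is $Ae$, because $\langle U_e,e'\cdot h\rangle_\Lambda=\langle U_e,U_{e'}\rangle_\Lambda$.

*Step 2: bounded functions.* Fix $t>0$. Suppose $\mathcal D_R(u)\le1$ and $|u|\le tR$, and extend $u$ by zero outside $B_R$. Antisymmetry and zero divergence give
$$\iint J(x,y)\rho_R(x)(u(y)-u(x))=-\iint J(x,y)\,u(x)(\rho_R(y)-\rho_R(x)). \tag{6}$$
Put
$$\Theta_R=R^{-k}\int_{B_R}\int|J(x,x+h)|\,|h|\min(1,|h|/R)\,dh\,dx .$$
Dominated convergence gives $\mathbb E\Theta_R\to0$. By Taylor's formula, the right side of (6) equals $-\int u\,q\cdot\nabla\rho_R+O(t\Theta_R)$.

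On the left side, pairs with $y\notin B_R$ have $|y-x|\gtrsim R$ and contribute $O(t\Theta_R)$. By Cauchy–Schwarz, the remaining pairs contribute at most
$$\Big(R^k\int\rho_R(x)^2\int\frac{J(x,y)^2}{w(x,y)}\,dy\,dx\Big)^{1/2},$$
which tends to $\|\rho\|_2$ by (1). Hence, uniformly over these $u$,
$$\Big|\int u\,q\cdot\nabla\rho_R\Big|\le\|\rho\|_2+o_P(1). \tag{7}$$

*Step 3: general functions.* Let $\mathcal D_R(u)\le1$ and put $\tilde u(z)=u(Rz)/R$. Then $\int u\,Ae\cdot\nabla\rho_R=\int\tilde u\,Ae\cdot\nabla\rho$. Choose a ball $B'$ with $\operatorname{supp}\rho\subset B'\Subset B_1$, and work on the event $\{X_R\le C_0\}$.

After subtracting constants, all such $\tilde u$ lie within $O(1/R)$ of a fixed compact subset of $L^p(B')$. This follows from Lemma 8(a) and the Poincaré and Rellich theorems. Truncation at $\pm t$ does not increase $\mathcal D_R$, and it changes $\int\tilde u\,Ae\cdot\nabla\rho$ by $O(t^{1-p})$.

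To any prescribed accuracy in $L^1(B')$, and for large $R$, each truncation is approximated by one of finitely many fixed functions bounded by $t$. Apply (1) to these functions, and use the integrability of $q$ to control the approximation error. This shows that $q$ may be replaced by $Ae$ in (7), uniformly over the truncations. Let $R\to\infty$, then $t\to\infty$, then $C_0\to\infty$. This proves (5).

*Step 4: transfer to $\mathcal M$.* By (2), the moment bound for $X_R$ also holds for $\omega_{x,\delta}$ when $\delta$ is small. Lemma 9, continuity of $N_R$, uniform integrability and (5) give
$$\lim_{R\to\infty}\limsup_{\delta\to0}\ \mathbb E\int_{\mathcal M}\big(N_R(\omega_{x,\delta})-\|\rho\|_2\big)_+^2\,dx=0. \tag{8}$$

Put $s=R\delta$ and $u_x(h)=\delta^{-1}u(\exp_x\delta h)$, and define
$$\nabla_su(x)=-\int u_x\nabla\rho_R=-s^{-1}\int u(\exp_xsz)\nabla\rho(z)\,dz .$$
With $\mathcal D_R$ computed from $\omega_{x,\delta}$, the definition of $N_R$ gives
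$$|\xi\cdot\nabla_su|(x)\le N_R(\omega_{x,\delta})\,(\xi\cdot A^{-1}\xi)^{1/2}\,\mathcal D_R(u_x)^{1/2}.$$
A given pair of points lies in $B(x,s)$ only for $x$ in a set of volume at most $(1+o(1))|B_1|s^k$. Therefore
$$\int\mathcal D_R(u_x)\,dx\le(1+o(1))\,|B_1|\,\mathcal E_\delta(u).$$

In $\int\xi\cdot\nabla_su$, reverse the geodesic from $x$ to $\exp_xsz$. This change of variables preserves Liouville measure. Since $\rho$ is radial and $\int\nabla\rho=0$, Taylor expansion of $\xi$ yields
$$\int\xi\cdot\nabla_su=\int u(y)\Big[\int(\nabla_z\xi)(y)\cdot\nabla\rho(z)\,dz+O(s)\Big]dy=-\int u\operatorname{div}\xi+O(s)\|u\|_2 .$$
Combining the last three displays by Cauchy–Schwarz,
$$\Big|\int u\operatorname{div}\xi\Big|\le(1+o(1))\Big(|B_1|\int N_R(\omega_{x,\delta})^2\,\xi\cdot A^{-1}\xi\Big)^{1/2}\mathcal E_\delta(u)^{1/2}+O(s)\|u\|_2 .$$
We can make $|B_1|\,\|\rho\|_2^2$ arbitrarily close to one. Now (8) and a diagonal choice of $\rho$ and $R$ prove the proposition. ∎

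### B.5 Proof of Proposition 5

Fix $\eta>0$. Approximate $U_e$ for each coordinate vector $e$. By Pythagoras, this gives $F\in C_b(\Omega;\mathbb R^k)$ with
$$\mathbb E\int w(0,h)\big(e\cdot(h+\partial F)\big)^2dh\le e\cdot A_\infty e+\eta|e|^2\quad\text{for all }e. \tag{9}$$
Replace $F$ by $\int_G gF(\omega\circ g)\,dg$. Invariance and convexity preserve (9), and now $F(\omega\circ g)=g^{-1}F(\omega)$. Consequently
$$\varphi_\delta(x)=\varphi(x)+\delta\,\nabla\varphi(x)\cdot F(\omega_{x,\delta})$$
does not depend on the frame.

In $\mathbb E\,\mathcal E_\delta(\varphi_\delta)$, write $y=\exp_x\delta h$ along a minimizing geodesic. The Jacobian of $\exp_x$ is bounded and tends to one for fixed $h$. By Lemma 9,
$$\delta^{-2}\,\mathbb E\big[w_\delta(x,y)(\varphi_\delta(y)-\varphi_\delta(x))^2\big]\to\mathbb E\big[w(0,h)\big(\nabla\varphi(x)\cdot(h+\partial F)\big)^2\big].$$
Since $\mathbb Ew_\delta=\prod_\alpha(1+v_\alpha/\delta^{2H})^{-1/2}$, the left side is at most $C(1+|h|^2)\bar w(h)$. This is integrable by Lemma 7(a). Dominated convergence gives
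$$\limsup_{\delta\to0}\mathbb E\,\mathcal E_\delta(\varphi_\delta)\le\mathcal E(\varphi)+\eta\|\nabla\varphi\|_2^2 .$$

Let $\eta\to0$ slowly with $\delta$. We can then ensure that $\delta\sup|F|\to0$, and that $\limsup\mathbb E\,\mathcal E_\delta(\varphi_\delta)\le\mathcal E(\varphi)$ for the elements of a basis and their pairwise sums.

Proposition 4 with $\xi=A_\infty\nabla\varphi$ gives $\mathcal E_\delta(\varphi_\delta)\ge\mathcal E(\varphi)-o_P(1)$. For nonnegative random variables, these two bounds imply convergence in probability. Polarization extends it to the whole space. ∎

### B.6 Proof of Proposition 6

An infinite second moment of $\bar w$ is not enough, because $F$ can adapt to the sparse set of long edges. We show that this adaptation has unbounded cost.

Let $e$ have a unit vector in each block $j\in S$ and vanish in the other blocks. Let $\kappa_R$ be the uniform probability measure on
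$$\{h:\ |h_S-Re|\le R/2,\ \ |h_{S^c}|\le1/\log R\}.$$
On this set, $\gamma_\alpha(h)\asymp R^{2H}$ if $\alpha\sim S$, and $\gamma_\alpha(h)\to0$ otherwise. Put $W(x,y)=w(x,y)/\bar w(y-x)$.

*Step 1: a dual bound.* Take any $U=e\cdot h+\partial F$, and let $\Lambda\ge CR$. Since $\mathbb E\,\partial F=0$,
$$|e|^2=R^{-1}\,\mathbb E\int W(0,h)\,U\,d\kappa_R-R^{-1}\,\mathbb E\int(W(0,h)-1)\,U\,d\kappa_R . \tag{10}$$
On the support of $\kappa_R$, we have $\bar w\asymp R^{-\beta-k(S)}$. The density of $\kappa_R$ is $O(R^{-k(S)}\log^kR)$. By Cauchy–Schwarz, the first term of (10) is at most
$$CR^{\beta/2-1}(\log R)^{k/2}\,\|U\|_\Lambda=o(1)\,\|U\|_\Lambda .$$

For the second term, let $u(x)=e\cdot x+F(\tau_x\omega)$, so that $U(\omega,h)=u(h)-u(0)$. The field $\Gamma=(u-u^*,\nabla u^*)$ is stationary. By (4),
$$|\Gamma(0)|^2\lesssim\Xi\int_{|h|<\varepsilon}w(0,h)U^2\,dh,\qquad\Xi:=\int_{|h|<\varepsilon}w(0,h)^{-1}\,dh .$$
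Compare $u^*(0)$ and $u^*(h)$ with the mean of $u^*$ over $B_{CR}$, integrating along segments. This gives $u^*(h)-u^*(0)=\int\nabla u^*\cdot\theta_h$ for a deterministic kernel satisfying
$$|\theta_h(z)|\lesssim\big(|z|^{1-k}+|z-h|^{1-k}\big)1_{|z|\le CR}.$$

Insert this in (10), and use stationarity to move each value of $\Gamma$ to the origin. The second term becomes $\mathbb E[\Gamma(0)\cdot Y_R]$, where
$$Y_R=\int(W(x,x+h)-1)\,\nu_R(dx,dh).$$
The vector measure $\nu_R$ is deterministic and does not depend on $F$. Its variation is dominated by a constant times a sum of four product measures. In each of them, $h$ has law $\kappa_R$, and one endpoint ($x$ or $x+h$) is distributed according to either
$$\text{an atom of mass }R^{-1}\text{ at }0,\qquad\text{or}\qquad R^{-1}|z|^{1-k}1_{|z|\le CR}\,dz. \tag{11}$$
In particular, $\nu_R$ has bounded total variation.

Write $\|Y\|_\Xi^2=\mathbb E[\Xi|Y|^2]$. Let $Y$ be any finite convex combination of the $Y_R$ with $R\ge R_0$. Averaging (10) with the same coefficients gives, for all sufficiently large $\Lambda$ and all $F$,
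$$|e|^2\lesssim\|U\|_\Lambda\,\big(o_{R_0}(1)+\|Y\|_\Xi\big). \tag{12}$$

*Step 2: $\|Y_R\|_\Xi$ is bounded.* Consider two edges $(x,y)$ and $(x',y')$ in these supports, with displacements $h,h'$ and normalized weights $W,W'$. Let $\Sigma_\alpha$ be the covariance matrix of the two increments of $\omega_\alpha$. Then
$$\mathbb E[WW']=\prod_\alpha\Big(\frac{(1+\gamma_\alpha(h))(1+\gamma_\alpha(h'))}{\det(I+\Sigma_\alpha)}\Big)^{1/2}.$$
For $|h''|<\varepsilon$, tilting the law by $w(0,h'')^{-1}$ gives a centred Gaussian law with larger covariance. The normalizing constant is bounded by (2), and the determinants increase. Hence $\mathbb E[\Xi WW']\lesssim\mathbb E[WW']$.

The factors with $\alpha\not\sim S$ are bounded. For $\alpha\sim S$, we use local nondeterminism (Pitt, 1978) in the following form. If $\sum b_i=0$, then
$$\operatorname{Var}\sum_ib_i\,\omega_\alpha(z_i)\gtrsim b_0^2\min_{i\ne0}|\pi_\alpha(z_i-z_0)|^{2H}. \tag{13}$$
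Indeed, the variance is a multiple of $\int|\sum b_ie^{\mathrm it\cdot\pi_\alpha z_i}|^2|t|^{-\operatorname{rank}\pi_\alpha-2H}dt$. Pair the sum with the Fourier transform of a bump that isolates $\pi_\alpha z_0$, and apply Cauchy–Schwarz.

Project the four endpoints by $\pi_\alpha$. For each of $x'$ and $y'$, take its distance to the other three points, and let $r_0$ be the larger of the two distances. We claim that
$$r_0\gtrsim\varrho_\alpha:=|\pi_\alpha(x-x')|+|\pi_\alpha(y-y')| .$$
This is clear if $r_0\ge R/10$, since $\varrho_\alpha\lesssim R$. Otherwise, use $|\pi_\alpha h'|\ge R/2$ and $|\pi_\alpha(h+h')|\ge R$. These force $x'$ to be within $r_0$ of $x$, and $y'$ to be within $r_0$ of $y$, which proves the claim.

By (13), the conditional variance of the second increment given the first is $\gtrsim\varrho_\alpha^{2H}$. Thus $\det(I+\Sigma_\alpha)\gtrsim R^{2H}(1+\varrho_\alpha)^{2H}$, and
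$$\mathbb E[\Xi WW']\lesssim\prod_{\alpha\sim S}\Big(\frac{R}{1+|\pi_\alpha(x-x')|+|\pi_\alpha(h-h')|}\Big)^H .$$
The same bound holds with $y-y'$ in place of $x-x'$.

Fix $\beta'\in(\max(\beta,0),2)$. Under $\kappa_R\otimes\kappa_R$, the variable $(h-h')_S/R$ has a bounded density supported in the unit ball. Apply Lemma 7(b) with $\zeta=\min_{\alpha\sim S}(1+|\pi_\alpha(x-x')|)/R$. The average of the last display over $h,h'$ is then at most
$$C\sum_{\alpha\sim S}\Big(\frac R{1+|\pi_\alpha(x-x')|}\Big)^{\beta'}.$$

By the triangle inequality for $\|\cdot\|_\Xi$, we may treat the four measures separately. The atom in (11) gives $O(R^{\beta'-2})$. After rescaling, the density in (11) gives at most a constant times
$$\sum_\alpha\iint_{B_C^2}|z|^{1-k}|z'|^{1-k}|\pi_\alpha(z-z')|^{-\beta'}\lesssim\sum_\alpha\int_{B_{2C}}|z|^{2-k}\big(1+\big|\log|z|\big|\big)|\pi_\alpha z|^{-\beta'}dz .$$
In polar coordinates this is finite, because $\beta'<2\le\operatorname{rank}\pi_\alpha$.

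*Step 3: $Y_R\to0$ weakly in $L^2(\Xi\,d\mathbb P)$.* Let $X$ range over finite linear combinations of values of $\omega$. Since $\Xi\ge|B_\varepsilon|$, the functions $e^{\mathrm iX}/\Xi$ belong to this space and span a dense subspace. Let $X_\alpha'=\omega_\alpha(x+h)-\omega_\alpha(x)$. A Gaussian integral gives
$$\mathbb E\big[W(x,x+h)e^{\mathrm iX}\big]=\mathbb E\big[e^{\mathrm iX}\big]\exp\Big(\frac12\sum_\alpha\frac{\operatorname{Cov}(X,X'_\alpha)^2}{1+\gamma_\alpha(h)}\Big).$$
If $\alpha\not\sim S$, the covariance is $O(\gamma_\alpha(h)^{1/2})=o(1)$. If $\alpha\sim S$, it is a fixed combination of differences $\gamma_\alpha(z)-\gamma_\alpha(z')$ with $|z|\lesssim R$ and $|z-z'|\lesssim1$. It is therefore $O(1+R^{2H-1})=o(R^H)$.

The exponent thus tends to zero uniformly on the support of $\nu_R$, and $\mathbb E[Y_Re^{\mathrm iX}]\to0$. With Step 2, this proves weak convergence.

By Mazur's lemma, $\|Y\|_\Xi$ in (12) can be made arbitrarily small for every $R_0$. Hence $\sum_{j\in S}a_{\Lambda,j}=e\cdot A_\Lambda e\to\infty$. Monotonicity in $\Lambda$ completes the proof. ∎

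### B.7 Proof of Theorem 1

Apply Proposition 5 and Lemma 10 to the first $m+1$ eigenfunctions of $\mathcal L$. The min–max principle gives $\hat\lambda_t\le\lambda_t+o_P(1)$ for $t\le m$.

Suppose that, along a subsequence, the conclusion fails by a fixed margin with probability at least $c>0$. Pass to a further subsequence along which, almost surely, the events of Lemma 10 eventually hold and all the $o_P(1)$ terms tend to zero. Include among these terms the ones in Proposition 4, with $\Lambda=\infty$, for a countable $C^1$-dense set of fields $\xi$.

Choose $C_0$ so that the $O_P(1)$ factor in Lemma 8(b) exceeds $C_0$ with probability at most $c/2$. With positive probability, there are then infinitely many indices at which the conclusion fails and this factor is at most $C_0$. Fix such an outcome and keep only those indices.

The eigenvectors $u_0,\dots,u_m$ have bounded $\mathcal E_{\delta_-}$-energy. By Lemma 8(b) and the compact embedding, a subsequence converges in $L^2$ to an orthonormal family $f_0,\dots,f_m$. We may assume that $\hat\lambda_t\to\lambda_t'\le\lambda_t$. Proposition 4 and Lemma 10 give, for all smooth $\xi$,
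$$\Big|\int f_t\operatorname{div}\xi\Big|\le(V\lambda_t')^{1/2}\Big(\int\xi\cdot A_\infty^{-1}\xi\Big)^{1/2}.$$
So $f_t\in H^1$ and $\mathcal E(f_t)\le V\lambda'_t\le V\lambda_t$.

Suppose inductively that $f_0,\dots,f_{t-1}$ are eigenfunctions for $\lambda_0,\dots,\lambda_{t-1}$. Orthogonality gives $\mathcal E(f_t)\ge V\lambda_t$, with equality only for an eigenfunction with eigenvalue $\lambda_t$. Thus $\lambda_t'=\lambda_t$ and $\mathcal Lf_t=\lambda_tf_t$ for all $t\le m$.

Finally, $f_t\circ T\to f_t$ uniformly, so $\|u_t-f_t\|_d\to0$. This contradicts the assumed failure. ∎

### B.8 Proof of Theorem 2

Let $E$ be the span of the eigenfunctions of $\mathcal L$ with eigenvalue below $\tau\lambda_1$. Take $\tau$ so large that $E$ contains the first nonconstant eigenspaces of $\mathcal M_a$ and $\mathcal M_b$. The space $E$ has an orthonormal basis of products of eigenfunctions of the three factors. Let $E_\ell$ be spanned by those basis functions that depend only on the factors seen by class $\ell$.

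Regard matrices as operators on $L^2(dx/V)$ through $T$. By Theorem 1, $P\to P_E$ and $Q\to P_Ee^{-\mathcal L/\lambda_1}$ in operator norm, in probability. Let $Z^{(\ell)}$ collect the samples of class $\ell$. By uniform continuity, $d^{-1}\bar K^{(\ell)}$ converges to the integral operator $\mathcal K_\ell$ with kernel $\exp(-|Z^{(\ell)}(x)-Z^{(\ell)}(y)|^2/2)$.

We claim that $P_E\mathcal K_\ell P_E$ almost surely has range $E_\ell$. Functions in $E\ominus E_\ell$ have mean zero along the unseen factor, so $\mathcal K_\ell$ annihilates them. It remains to prove positive definiteness on $E_\ell$.

If $\langle f,\mathcal K_\ell f\rangle=0$, the Fourier representation of the Gaussian kernel gives $\int fe^{\mathrm it\cdot Z^{(\ell)}}=0$ for all $t$. Fix a sample $\alpha$ of class $\ell$. Differentiating at $t=0$ gives $\int fZ_\alpha^m=0$ for all integers $m\ge0$. It therefore suffices to show that, for a basis $(f_i)$ of $E_\ell$, the matrix $(\int f_iZ_\alpha^m)_{i,m}$ almost surely has full row rank.

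Partition $\pi_\alpha\mathcal M$ into finitely many cells, so small that no nonzero element of $E_\ell$ integrates to zero on all of them. Let $z$ take distinct constant values on the cells. By the Vandermonde determinant, $(\int f_iz^m)_{i,m}$ has a nonzero minor $\Phi(z)$ of order $\dim E_\ell$.

The functional $\Phi$ is a continuous homogeneous polynomial on $C(\pi_\alpha\mathcal M)$. It is nonzero at a continuous approximation of $z$. By (iii), the Cameron–Martin space is dense, so $\Phi(g)\neq0$ for some nonzero $g$ in that space. Write $Z_\alpha=Z'+Ng$, where $N$ is a nondegenerate Gaussian variable independent of $Z'$. Given $Z'$, the value $\Phi(Z_\alpha)$ is a polynomial in $N$ with leading coefficient $\Phi(g)$. It is almost surely nonzero, which proves the claim.

Let $\eta_*>0$ be the smallest positive eigenvalue of the two operators $P_E\mathcal K_\ell P_E$. On the event $\{\eta_*>\eta\}$, we have $\Pi_\ell\to P_{E_\ell}$ in probability. The filtered operator for class 2 then converges to $e^{-\mathcal L/\lambda_1}$ restricted to the span of those products $f_sf_b\in E$ with $f_b$ nonconstant.

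The top eigenspace of this limit consists of the products with $f_s$ constant and $f_b$ in the first nonconstant eigenspace of $\mathcal M_b$. It is separated from the rest of the spectrum, so $\mathrm{err}_2\to0$ on this event. The same holds for $\mathrm{err}_1$. Hence
$$\limsup_{d\to\infty}\mathbb P(\mathrm{err}_1+\mathrm{err}_2>t)\le\mathbb P(\eta_*\le\eta),$$
and the right side tends to zero with $\eta$. ∎

### B.9 Proof of Theorem 3

**(a)** Take $j$ from Proposition 6. A smooth mean-zero $f$ on $\mathcal M_j$ equals $\operatorname{div}\xi$ for $\xi=\nabla\Delta_j^{-1}f$, which is tangent to that factor. For every finite $\Lambda$, Proposition 4 and Lemma 10 give
$$|\langle u,f\rangle_d|\lesssim\big(a_{\Lambda,j}^{-1/2}\|\xi\|_2+o_P(1)\big)\langle u,Lu\rangle_d^{1/2}+o_P(1),$$
with an implicit constant independent of $\Lambda$. Let $d\to\infty$ and then $\Lambda\to\infty$. Uniform approximation extends the result to continuous $f$.

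Under the conclusion of Theorem 1, a nonconstant eigenfunction of $\mathcal M_j$ would be approximated by unit vectors of bounded energy. We have just shown that this is impossible.

**(b)** Here $\beta\in(0,2)$ is attained only at $S=\{b\}$, and $\beta(S)>2$ for every $S\ni a$. For smooth $\varphi$ on $\mathcal M_a$, the change of variables in B.5 and Lemma 7(a) give
$$\mathbb E\,\mathcal E_\delta(\varphi)\lesssim\int\bar w(h)|h_a|^2\,dh<\infty .$$
Apply Lemma 10 and the min–max principle to $m+1$ orthonormal functions of this kind. This gives $\hat\lambda_m=O_P(1)$, so part (a) applies to $u_m$ with $j=b$.

**(c)** We use the Fourier method for occupation densities (Berman, 1969). Choose $S$ minimal under inclusion among the sets attaining $\beta$, and take $j\in S$. Reveal the fields, the positions $x_2,\dots,x_d$, and the coordinates of $x_1$ outside $S$.

The point $x_1$ is then uniform on a known slice $\mathcal M_S$. The only further information about it is $Z'(x_1)$, where $Z'=(Z_\alpha)_{\alpha\sim S}$. The resulting Bayes risk does not depend on $d$. If it were zero, then on almost every slice $f$ would almost surely be a function of $Z'$, up to a null set.

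Fix such a slice. By Lemma 7(b), the function $\mathsf p(x,y)=\prod_{\alpha\sim S}(2\pi v_\alpha(x,y))^{-1/2}$ is integrable on $\mathcal M_S^2$. For bounded $g$, Fubini's and Plancherel's theorems then show that the image of $g\,dx$ under $Z'$ almost surely has a density $\mathsf L_g\in L^2$, and that
$$\mathbb E\int\mathsf L_g\mathsf L_{g'}=\iint g(x)g'(y)\,\mathsf p(x,y)\,dx\,dy .$$
If $f$ is a function of $Z'$, then $\mathsf L_{f^2}\mathsf L_1=\mathsf L_f^2$ almost everywhere. However,
$$\mathbb E\int\big(\mathsf L_{f^2}\mathsf L_1-\mathsf L_f^2\big)=\frac12\iint(f(x)-f(y))^2\,\mathsf p(x,y)\,dx\,dy>0 .$$
This contradiction shows that the Bayes risk is positive. ∎
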